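# Limits of Performance Bounds for the Greedy Algorithm: Violation Profiles, Rounds, and Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ajayi, Lee and Schaefer bound the value of $L$ greedy iterations on a nonnegative, increasing set function, relative to the best set of size $K$, using global or localized measures of non-submodularity. We ask how many iterations of this guarantee can be obtained from $r$ rounds of parallel value queries.

Normalize the optimum to one. Let $\Delta_s$ be the global submodularity violation with cardinality parameter $s$, and let $s(r)$ be the largest $s\le K$ with $\Delta_s\le rs/K$. Suppose that the submodularity index is at most $1/2$ and that the ground set has size $K^4\le n\le K^{O(1)}$. With polynomially many queries, the worst-case answer is $\min\{K,r^2s(r)\}$, up to polylogarithmic factors in the rounds and in the value. This holds for every sequence $(\Delta_s)$ that can occur.

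The localized metrics permit no such improvement. At every level of localized violation, including zero, the bound for $r$ greedy iterations is optimal as $n\to\infty$ among $r$-round algorithms with $o(n^2)$ queries.

## 1 Introduction

The greedy algorithm builds a solution one element at a time, and each choice waits for the previous one. Its performance bounds therefore describe two things: the value of a solution, and the number of sequential steps needed to find it. Either might be improved.

Let $\Omega$ be a set of $n$ elements, and write $f(e\mid A)=f(A\cup\{e\})-f(A)$. An increasing function $f$ is submodular if $f(e\mid A)$ never grows as $A$ grows. For nonnegative functions of this kind, $L$ greedy iterations obtain a fraction $1-(1-1/K)^L$ of the best value at cardinality $K$ (Nemhauser et al. 1978). Polynomially many queries cannot improve the limiting ratio $1-1/e$ (Nemhauser and Wolsey 1978).

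The number of steps, however, can be reduced greatly. Balkanski and Singer (2018) initiated the study of rounds of parallel queries for this problem. For fixed $\epsilon$, the ratio $1-1/e-\epsilon$ is attainable in $O(\log n)$ rounds (Balkanski et al. 2019, Ene and Nguyen 2019, Fahrbach et al. 2019). Li et al. (2020) prove polynomial lower bounds for ratios very close to $1-1/e$.

Greedy bounds also survive departures from submodularity. Krause and Cevher (2010) and Zhou and Spanos (2016) allow additive errors, and Das and Kempe (2011) allow multiplicative ones. Harshaw et al. (2019) show that the Das–Kempe ratio is optimal for polynomially many queries. The closest work on rounds is that of Qian and Singer (2019). They show that adaptive sampling can fail under the Das–Kempe condition, and they obtain $O(\log n)$ rounds under a stronger condition. We know of no published bounds on rounds in terms of the additive metrics.

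Ajayi et al. (2019) introduce violation metrics indexed by cardinality, prove bounds for any number of iterations, and localize the metrics to the sets that the greedy algorithm visits. Their global and localized bounds have the same form. Their tightness examples concern the greedy algorithm itself and have zero violation.

In this paper, we determine how far any algorithm can improve on these bounds in a given number of rounds. For the global metrics, we find the whole trade-off between rounds and value, up to polylogarithmic factors, when the index is at most half the optimum and $K^4\le n\le K^{O(1)}$. It depends on how the violation grows with its cardinality parameter, even when the violation is much too large to give a useful greedy bound. For the localized metrics, we show that essentially the only speedup is to simulate several iterations at once by enumeration.

## 2 Performance Guarantees with Few Rounds

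Throughout, $f:2^\Omega\to\mathbb R_+$ is increasing, $2\le K\le n$, and $q=1-1/K$. We write $\mathrm{OPT}=\max_{|S|\le K}f(S)$ and assume it is positive. The greedy set after $L$ iterations is $S_L$, and $\mathcal C_L=\{S_0,\dots,S_L\}$. The symbol $\log$ denotes the base-two logarithm.

An *$r$-round algorithm* submits $r$ batches of value queries and then returns a set. Each batch may depend on earlier answers and on random bits. Limits on queries and output size apply whatever the answers are, and computation is unrestricted. The proofs of the new lemmas, propositions and theorems are in the appendix.

### 2.1 Existing Metrics and Bounds

**Definition 1.** (Ajayi et al. 2019) The *pairwise violation* $d(\ell,k)$ is the maximum of $f(e\mid A\cup B)-f(e\mid A)$ over $e\in\Omega$ and disjoint $A,B$ with $|A|=\ell$ and $|B|=k$. We set $d(\ell,k)=0$ if this maximum is negative or no such sets exist. The *submodularity violation* with parameter $s$ is
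$$\Delta_s=\max_{\ell\ge0}\sum_{k=0}^{s-1}d(\ell,k).$$

Thus $\Delta_s$ is their $\Delta(n-1,s)$ with negative terms replaced by zero. Note that $\Delta_1=0$.

**Definition 2.** (Zhou and Spanos 2016) For disjoint $A,B$, let
$$\phi_f(A,B)=f(A\cup B)-f(A)-\sum_{e\in B}f(e\mid A).$$
The global *submodularity index* $\mathcal I\ge0$ is the maximum of $\phi_f(A,B)$ over all such pairs with $|B|\le K$.

**Definition 3.** (Ajayi et al. 2019) Let $\hat d(A,k)$ be the maximum of $f(e\mid A\cup B)-f(e\mid A)$ over $|B|=k$ and $e\notin A$. The *localized* metrics are
$$\hat\Delta(\mathcal C_L,K)=\max_{A\in\mathcal C_L}\sum_{k=0}^{K-1}\hat d(A,k),\qquad
\hat{\mathcal I}(\mathcal C_L,K)=\max_{\substack{A\in\mathcal C_L,\ A\cap B=\emptyset\\ 2\le|B|\le K}}\phi_f(A,B).$$

**Proposition 1.** (Ajayi et al. 2019, Theorems 1, 3 and 5) If $E\ge0$ is an upper bound on any one of $\Delta_K$, $\mathcal I$, $\hat\Delta(\mathcal C_L,K)$ and $\hat{\mathcal I}(\mathcal C_L,K)$, then
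$$f(S_L)\ge(1-q^L)(\mathrm{OPT}-E).$$

For $L\le K$, the factor $1-q^L$ lies between $L/(2K)$ and $L/K$. So when $E\le\mathrm{OPT}/2$, the guarantee is proportional to the number of iterations, up to a constant factor.

### 2.2 Proposed Bounds and the Cost of Localization

We first record two constraints that the global metrics always satisfy.

**Lemma 1.** For every $s\ge1$, $\Delta_s\le\binom s2\mathcal I$. For $2\le s\le m$, $\Delta_m\le8(m/s)^2\Delta_s$.

**Definition 4.** A *violation profile* is a nonnegative vector $\mathbf D=(D_1,\dots,D_K;\iota)$ such that
$$D_1=0,\qquad D_2\le\iota\le\tfrac12,\qquad D_m\le8(m/s)^2D_s\quad(2\le s\le m\le K).$$
The class $\mathcal F(\mathbf D)$ consists of the nonnegative, increasing functions with $\mathcal I\le\iota\,\mathrm{OPT}$ and $\Delta_s\le D_s\,\mathrm{OPT}$ for all $s\le K$. For integers $r\ge1$, define
$$s(r)=\max\{s\le K: D_s\le rs/K\},\qquad \Lambda(r)=\min\{K,\ r^2s(r)\}.$$

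By Lemma 1, the normalized metrics of any function with $\mathcal I\le\mathrm{OPT}/2$ form a profile. We do not assume that the average violation $D_s/s$ is monotone in $s$.

Our main result is that $r$ rounds are worth about $\Lambda(r)$ greedy iterations.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $\mathbf D$ be a violation profile, let $n\ge K^4$, and let $r\ge1$. Consider any $r$-round algorithm that makes at most $n^{\log K}$ queries and returns at most $\sqrt n/K$ elements. On some function in $\mathcal F(\mathbf D)$, its expected value is at most
$$C(\log K)^3\,\frac{\Lambda(16r)}K\,\mathrm{OPT}.$$

Since $\sqrt n/K\ge K$, the theorem covers all feasible outputs. For larger $n$, it also covers outputs far above the cardinality constraint.

**Theorem 2.** Let $\mathbf D$ be a violation profile, $r\ge1$ and $\epsilon\in(0,1)$, and put $L=\Lambda(r)$. There is an algorithm with $O(\epsilon^{-4}r\log^3n)$ rounds and $\mathrm{poly}(n/\epsilon)$ queries that returns a set $S$ with $|S|\le L$. For every $f\in\mathcal F(\mathbf D)$, with probability at least $1-1/n$,
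$$f(S)\ge(1-\epsilon)(1-q^{L})(\mathrm{OPT}-\mathcal I).$$

The algorithm alternates two operations. It absorbs elements with unusually large marginal values, and it applies multiplicative weights to a sampling distribution. The violation $\Delta_s$ controls how quickly new large marginal values can appear. Because $\Delta_s$ bounds only a sum over cardinalities, the algorithm pads its sets with a random number of extra elements.

We now turn to the localized metrics. With $n^c$ queries, one round can simulate $c$ greedy iterations by enumeration. The next theorem shows that essentially nothing more is possible.

**Theorem 3.** Let $c,r,L$ be positive integers with $c<K$, let $\lambda\in[0,1]$ and $\eta\in(0,1)$, and let $n\ge2(K+cr)$. Put $\omega=4L(K+cr)/(\eta n)$. Consider any $r$-round algorithm that makes at most $Q$ queries and returns at most $L$ elements. There is an increasing $f:2^\Omega\to[0,1]$ such that:

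1. $\mathrm{OPT}\ge1-\frac{c-1}{K-1}$;
2. $\hat\Delta(\mathcal C_{L'},K)\le\lambda$ and $\hat{\mathcal I}(\mathcal C_{L'},K)\le\lambda$, for every $L'<n$ and every tie-breaking rule;
3. the expected value of the algorithm is at most $(1-\lambda)(1-q^{cr})+\eta+\omega+Q\omega^{c+1}$.

Take $c=1$ and $Q=o(n^2)$, and let $n\to\infty$ and then $\eta\to0$. Then $\mathrm{OPT}=1$, and the bound tends to exactly that of Proposition 1 for $r$ iterations. Hence the localized bounds are optimal at every error level $\lambda$, even against algorithms that may return many more than $r$ elements.

For fixed $c>1$, Theorem 3 matches Proposition 1 for $cr$ iterations up to the additive term $(c-1)/(K-1)$. If $r,L\le K$, $Q\le n^{c+1/2}$ and $\eta$ is fixed, the terms containing $\omega$ are already negligible for some $n=K^{O(c)}$. Thus vanishing global metrics allow polylogarithmically many rounds, whereas vanishing localized metrics can require $\Omega(K/c)$ rounds for a constant ratio.

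### 2.3 Specializing the Bounds

Let $r^*$ be the least $r$ with $\Lambda(r)=K$.

**Corollary 1.** Fix $\epsilon,\alpha\in(0,1)$. On $\mathcal F(\mathbf D)$, the value $(1-\epsilon)(1-q^K)(\mathrm{OPT}-\mathcal I)$ is attainable in $O(r^*\log^3n)$ rounds. Under the hypotheses of Theorem 1, guaranteeing expected value $\alpha\,\mathrm{OPT}$ requires $\Omega(r^*/\log^{3/2}K)$ rounds.

The first claim is Theorem 2. For the second, Theorem 1 gives $\Lambda(16r)\ge\alpha K/(C\log^3K)$. Since $s(\cdot)$ is nondecreasing, $\Lambda(16rt)\ge\min\{K,t^2\Lambda(16r)\}$ for integers $t\ge1$. The right side equals $K$ for some $t=O(\log^{3/2}K)$.

**Corollary 2.** Let $D\ge0$ and $0<\iota\le1/2$. The functions with $\Delta_K\le D\,\mathrm{OPT}$ and $\mathcal I\le\iota\,\mathrm{OPT}$ form a class $\mathcal F(\mathbf D)$ for which
$$\Lambda(r)=\begin{cases}\Theta\left(\min\left\{K,\ r^2+\dfrac{r^3}{K\iota}\right\}\right),&r<D,\\[2mm] K,&r\ge D.\end{cases}$$
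In particular,
$$r^*=\Theta\left(1+\min\left\{D,\ (K^2\iota)^{1/3},\ \sqrt K\right\}\right).$$

To see this, take $D_s=\min\{D,\binom s2\iota\}$. This is a profile, and it defines the stated class by Lemma 1. If $r\ge D$, then $s(r)=K$. Otherwise $s(r)=\min\{K,1+\lfloor2r/(K\iota)\rfloor\}$.

The greedy bound based on $\Delta_K$ is vacuous once $D\ge1$, yet $D$ can govern the number of rounds all the way up to $\sqrt K$. The transition can be abrupt. With $\iota=1/10$ and $D=K^{1/4}$, fewer than $D/16$ rounds guarantee only $O(K^{-1/2}\log^3K)\,\mathrm{OPT}$, while $O(D\log^3n)$ rounds nearly attain the full greedy bound.

A very small index can also be costly. With $\iota=1/K$ and $D=K$, Proposition 1 is within $\mathrm{OPT}/K$ of the submodular bound. Nevertheless, $r^*=\Theta(K^{1/3})$.

## 3 Illustrative Example: Layered Complements

This section describes the functions behind Theorem 1. They have $T$ hidden layers, all of which are needed for a high value. A layer affects the value only after earlier layers have been partly collected.

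Staggered thresholds of this kind go back to Nemirovski (1994). Balkanski and Singer (2018) use random hidden layers to bound rounds, and Zhang et al. (2026) use concave means of element counts to build weakly submodular examples. The difficulty here is to fit under an arbitrary profile. The index ranges over sets of up to $K$ elements, but it must be no larger than the violation $D_2$ allowed for a single pair.

Let $p=\lceil5\log K\rceil$, and choose integers $T,\sigma$ with
$$T\ge2,\qquad\sigma\ge64p^2,\qquad5T^2\sigma\le K.\tag{1}$$
For $u=(u_0,\dots,u_{T-1})\in\mathbb R_+^T$, let $F(u)$ be the unique $v>0$ satisfying
$$\sum_{i=0}^{T-1}\frac{(v-i)_+^{\,p+2}}{(1+u_i)^p}=1.\tag{2}$$
The function $F$ is increasing, and $F(0)=1$. It behaves roughly like a smoothed minimum of the numbers $i+1+u_i$. The gap between the two exponents supplies enough curvature to absorb most of the error made when derivatives are replaced by marginal values.

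Put $m=\lfloor K/T\rfloor$ and $U=m/\sigma$. Given disjoint sets $X_0,\dots,X_{T-1}\subseteq\Omega$ of size $m$, define
$$u_i(S)=\frac{|S\cap X_i|}\sigma,\qquad g(S)=\min\left\{1,\ \frac2U\big(F(u(S))-1\big)+\frac{|S|}{\sqrt n}\right\}.$$
Let $g^{[i]}$ be defined in the same way, keeping only the terms of (2) with index at most $i$.

**Proposition 2.** Under (1), the function $g$ is increasing, $g(\emptyset)=0$, and $\mathrm{OPT}=1$. Its metrics satisfy
$$d(\ell,k)\le\frac{4T}K,\qquad\mathcal I\le\frac{532\,p^3T}{\sigma K}.$$
If $|S\cap X_i|\le\sigma$, then $g(S)=g^{[i+1]}(S)$ and $g(S)\le4T^2\sigma/K+|S|/\sqrt n$.

An algorithm uncovers at most two layers per round. Taking $T$ of order $r$ and $\sigma$ of order $p^3s(16r)$ gives Theorem 1.

## 4 Conclusion

The global and localized metrics give greedy bounds of the same form, but they leave different room for improvement. Under a global profile, $r$ rounds are worth about $\min\{K,r^2s(r)\}$ iterations. Under the localized metrics, rounds with subquadratically many queries are worth one iteration each.

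The global results assume $\mathcal I\le\mathrm{OPT}/2$ and give no credit for negative violations. Their lower bound requires $n\ge K^4$, and they leave polylogarithmic gaps. We do not determine how the trade-off for a given profile changes on smaller ground sets.

## Appendix

**Lemma 2.** Let $f$ be increasing, let $\bar f=\min\{f,V\}$, and let $E\ge0$. Each of the inequalities
$$f(e\mid A\cup B)-f(e\mid A)\le E,\qquad\phi_f(A,B)\le E$$
implies the same inequality for $\bar f$.

**Proof:** Put $R=(V-f(A))_+$. For every set $B'$,
$$\bar f(A\cup B')-\bar f(A)=\min\{f(A\cup B')-f(A),R\}.$$
Also $\bar f(e\mid A\cup B)\le\min\{f(e\mid A\cup B),R\}$. Both claims now follow because $x\mapsto\min\{x,R\}$ is nondecreasing, subadditive, and at most $x$ on $\mathbb R_+$. $\square$

**Proof of Lemma 1:** Splitting $B$ into two parts gives
$$d(\ell,k+k')\le d(\ell,k)+d(\ell+k,k').\tag{3}$$
For $B=\{b\}$, the expression defining $d(\ell,1)$ equals $\phi_f(A,\{b,e\})$ if $e\notin A\cup B$, and it is nonpositive otherwise. Hence $d(\ell,1)\le\mathcal I$. By (3), $d(\ell,k)\le k\mathcal I$, and summing over $k<s$ proves the first claim.

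Now let $m>s\ge2$ and fix $\ell$. The interval $[s/2,s-1]$ contains at least $s/3$ integers. One of them, $a$, therefore has $d(\ell,a)\le3\Delta_s/s$. Applying (3) to the terms with $k\ge a$ gives
$$\sum_{k<m}d(\ell,k)\le\Delta_s+\frac{3m}s\Delta_s+\sum_{k<m-a}d(\ell+a,k).$$
Thus $\Delta_m\le4(m/s)\Delta_s+\Delta_{m-\lceil s/2\rceil}$. After at most $2m/s-1$ repetitions, the last subscript is at most $s$. This yields $\Delta_m\le8(m/s)^2\Delta_s$. $\square$

**Lemma 3.** For an integer $p\ge1$, reals $\tau,\xi\ge0$, and $\kappa\in[0,1)$,
$$\frac{(1+\tau)^{p+2}}{(1+\xi)^p}+p(1-\kappa)\xi\ \ge\ 1-\kappa^2+(1-\kappa)\left[(p+2)\tau+\frac{\tau^2}{2+\tau}\right].$$

**Proof:** Apply the arithmetic–geometric mean inequality to the first term and $p$ copies of $(1-\kappa)(1+\xi)$. It shows that the left side plus $p(1-\kappa)$ is at least
$$(1-\kappa)^{p/(p+1)}\cdot(p+1)(1+\tau)^{(p+2)/(p+1)}.$$
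The first factor is at least $(1-\kappa)(1+\frac\kappa{p+1})$. Using $e^x\ge1+x$ and $\ln(1+\tau)\ge2\tau/(2+\tau)$, the second is at least
$$(1+\tau)\big(p+1+\ln(1+\tau)\big)\ge p+1+(p+2)\tau+\frac{\tau^2}{2+\tau}.$$
The product is therefore at least $(1-\kappa)\big[p+1+\kappa+(p+2)\tau+\tau^2/(2+\tau)\big]$. Subtracting $p(1-\kappa)$ finishes the proof. $\square$

**Lemma 4.** Assume (1), and put $h=1/\sigma$. Let $u,y\in\mathbb R_+^T$ with $u+y\in[0,K-1]^T$. Put $\mu_i=F(u+h\mathbf e_i)-F(u)$, where $\mathbf e_i$ is the $i$th unit vector. Then $0\le\mu_i\le h$, and
$$F(u+y)-F(u)\le\sum_i\frac{y_i}h\mu_i+133p^3h^2.$$

**Proof:** Condition (1) implies $p\ge10$. Write
$$v=F(u),\qquad a_i=1+u_i,\qquad b_i=v-i,\qquad\theta_i=(b_i)_+^{p+2}a_i^{-p}.$$
Then $\sum_i\theta_i=1$, so $b_i\le a_i$. In particular $1\le v\le a_0\le K$, and likewise $F(u+y)\le K$.

If $b_i>0$, then $(b_i+h)/(a_i+h)\ge b_i/a_i$. Raising $v$ and every $u_i$ by $h$ therefore cannot decrease the left side of (2). Hence $F(u+h\mathbf 1)\le v+h$, which gives $0\le\mu_i\le h$.

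*Discarding small terms.* Let $J=\{i:b_i\ge1/4\}$ and $\zeta=2^{-p}\le K^{-5}$. At most one index outside $J$ has $b_i+h>0$, and for that index $b_i+h\le1/2$. Hence
$$\sum_{i\notin J}\theta_i\le\zeta,\qquad\sum_{i\notin J}(b_i+h)_+^{p+1}a_i^{-p}\le\zeta.\tag{4}$$
For $i\in J$, put $\kappa_i=ph/b_i$, so that $\kappa_i\le1/(16p)$. Also put $Y=\sum_{i\in J}\theta_i/b_i$, so that $Y\ge(1-\zeta)/v\ge1/(2K)$.

*Bounding the marginal values.* Let $\Theta(t)=\sum_i(b_i+t)_+^{p+2}a_i^{-p}$ and $P=\Theta'(h)$. The function $\Theta$ is convex with $\Theta(0)=1$. Equation (2) at $u+h\mathbf e_i$ gives
$$P\mu_i\ge\Theta(\mu_i)-1=(b_i+\mu_i)_+^{p+2}\big(a_i^{-p}-(a_i+h)^{-p}\big)\ge\theta_i\big(1-(1+h/a_i)^{-p}\big).$$
We have $1-(1+x)^{-p}\ge px(1-px)$ for $x\ge0$, and $ph/a_i\le\kappa_i$. Therefore
$$P\mu_i\ge\theta_i\,p(1-\kappa_i)\,h/a_i\qquad(i\in J).\tag{5}$$
For $i\in J$, we also have $(1+h/b_i)^{p+1}\le e^{1.1\kappa_i}\le1+2\kappa_i$. Together with (4), this gives
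$$(p+2)Y\le P\le(p+2)\left[\sum_{i\in J}\frac{\theta_i(1+2\kappa_i)}{b_i}+\zeta\right].\tag{6}$$

*Comparing with the joint gain.* Let $t=F(u+y)-v$. For $i\in J$, put $\tau_i=t/b_i$ and $\xi_i=y_i/a_i$. Equation (2) at $u+y$ and (4) imply
$$\sum_{i\in J}\theta_i\frac{(1+\tau_i)^{p+2}}{(1+\xi_i)^p}\le1\le\sum_{i\in J}\theta_i+\zeta.$$
Combining this with (5) and Lemma 3, we obtain
$$P\sum_i\frac{y_i}h\mu_i\ge\sum_{i\in J}\theta_i\,p(1-\kappa_i)\xi_i\ge\sum_{i\in J}\theta_i\left[(1-\kappa_i)(p+2)\tau_i+\frac{\tau_i^2}{2(2+\tau_i)}-\kappa_i^2\right]-\zeta.$$
Subtract this from the upper bound on $Pt$ given by (6). With $z_i=3(p+2)\kappa_i$, the result is
$$P\left(t-\sum_i\frac{y_i}h\mu_i\right)\le\sum_{i\in J}\theta_i\left[\kappa_i^2+z_i\tau_i-\frac{\tau_i^2}{2(2+\tau_i)}\right]+\zeta\big(1+(p+2)t\big).$$

Note that $z_i\le4p\kappa_i\le1/4$. If $\tau_i\ge2$, the last two terms in the bracket sum to at most zero. If $\tau_i\le2$, they sum to at most $z_i\tau_i-\tau_i^2/8\le2z_i^2$. Each bracket is therefore at most
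$$33p^2\kappa_i^2\le132p^4h^2/b_i.$$
Dividing by $P\ge(p+2)Y$ and using $1+t\le K$ gives
$$t-\sum_i\frac{y_i}h\mu_i\le132p^3h^2+2K^2\zeta.$$
Finally, $2K^2\zeta\le K^{-2}\le h^2$. $\square$

**Proof of Proposition 2:** Monotonicity and $g(\emptyset)=0$ follow from the properties of $F$. We have $m\ge K/(2T)$, so $5\le U\le K-1$.

At $u=U\mathbf 1$, equation (2) gives $1\le Tv^{p+2}(1+U)^{-p}$. Therefore
$$F(U\mathbf 1)\ge(1+U)\big(T(1+U)^2\big)^{-1/(p+2)}\ge(1+U)K^{-3/p}\ge0.65(1+U)\ge1+U/2.$$
The union of the layers has at most $K$ elements and value one, so $\mathrm{OPT}=1$.

By Lemma 4, the function $S\mapsto(2/U)F(u(S))$ has marginal values in $[0,2/m]$. Its pairwise violations are therefore at most $2/m\le4T/K$. Taking $u=u(A)$ and $y=u(B)$ in Lemma 4 bounds its index by
$$\frac2U\cdot\frac{133p^3}{\sigma^2}=\frac{266p^3}{\sigma m}\le\frac{532p^3T}{\sigma K}.$$
Adding a constant and a modular function changes neither metric, and Lemma 2 handles the truncation.

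Suppose $u_i(S)\le1$. Then $v=F(u(S))$ satisfies $v-i\le2^{p/(p+2)}<2$. All terms of (2) with index at least $i+2$ vanish at $v$, so $g(S)=g^{[i+1]}(S)$. Moreover $v-1<T$, and $2T/U\le4T^2\sigma/K$. $\square$

**Proof of Theorem 1:** Put
$$T=2r+2\le4r,\qquad s_0=s(16r),\qquad\sigma=1064\,p^3s_0.$$
It suffices to find a function in $\mathcal F(\mathbf D)$ with $\mathrm{OPT}=1$ on which the expected value is at most $\min\{1,5T^2\sigma/K\}$. If $5T^2\sigma\ge K$, use $\min\{1,|S|\}$. Otherwise (1) holds and $s_0<K$, and we use the function $g$ of Section 3.

*Membership in the class.* For $s>s_0$, the definition of $s_0$ and Proposition 2 give
$$D_s>\frac{16rs}K\ge\frac{4Ts}K\ge\Delta_s.$$
For $2\le s\le s_0+1$, the growth condition gives
$$D_s\ge\frac{s^2}{8(s_0+1)^2}D_{s_0+1}>\frac{2rs^2}{(s_0+1)K}\ge\frac{rs^2}{s_0K}.$$
Proposition 2 gives $\mathcal I\le2r/(s_0K)$. By Lemma 1, $\Delta_s\le rs^2/(s_0K)\le D_s$ in this range too. The case $s=2$ of the last display also gives $\mathcal I\le D_2\le\iota$. Hence $g\in\mathcal F(\mathbf D)$ for every choice of layers.

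*Hiding the layers.* Fix the algorithm's random bits, and choose the disjoint layers uniformly at random. Treat the output as a query in round $r+1$. Consider the simulated run in which round $j$ is answered with $g^{[2j-1]}$.

The queries of round $j$ in this run depend only on the layers with index at most $2j-3$. Given those layers, $X_{2j-2}$ is a uniform $m$-subset of at least $n-K\ge n/2$ elements. So a query $S$ of round $j$ with $|S|<\sqrt n$ satisfies
$$\Pr\big[|S\cap X_{2j-2}|>\sigma\big]\le\binom m\sigma\left(\frac{2}{\sqrt n}\right)^\sigma\le(2n^{-1/4})^\sigma\le n^{-\sigma/8}.$$
There are at most $n^{\log K}+1$ queries. With probability at least $1-1/K$, this event occurs for none of them.

In that case, Proposition 2 shows that every simulated answer to a query with $|S|<\sqrt n$ is correct. Larger queries have value one under both oracles. The simulated run is then the true run, and its output has value at most $4T^2\sigma/K+1/K$.

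Since $g\le1$, the expected value is at most $(4T^2\sigma+2)/K\le5T^2\sigma/K$. After averaging over the random bits, some fixed choice of layers satisfies the same bound. $\square$

**Proof of Theorem 2:** The algorithm draws on four known ideas: multiplicative weights (see Arora et al. 2012), parallel threshold filtering (Ene and Nguyen 2019, Fahrbach et al. 2019), non-oblivious weighting (Filmus and Ward 2014, Zhang et al. 2022), and independent draws in place of rounding (Zhang et al. 2025).

We prove the factor $1-8\epsilon$ for $\epsilon\le1/10$, which suffices after rescaling $\epsilon$. If $L<\max\{r,1/\epsilon\}$, run the greedy algorithm and apply Proposition 1. Otherwise put $s=s(r)$, and note that $s\le L\le r^2s$.

*Normalization.* Let $O$ be an optimal set of size exactly $K$, let $\pi^*$ be the uniform distribution on $O$, and put $V^*=\mathrm{OPT}-\mathcal I$. The bound $\phi_f(A,O\setminus A)\le\mathcal I$ gives
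$$\sum_{e\in O}f(e\mid A)\ge V^*-f(A)\quad\text{for all }A.$$
If $\mu$ is the largest singleton value, then $\mu/2\le V^*\le K\mu$. After one round, we can therefore list $O(\epsilon^{-1}\log K)$ guesses, one of which lies in $[(1-\epsilon)V^*,V^*]$. We run all guesses in parallel and analyze this one, $V$.

Replace $f$ by $(K/V)\min\{f,V\}$. Lemma 2 and the subadditivity used in its proof give
$$0\le f\le K,\qquad\Delta_s\le3rs,\qquad\sum_e\pi^*(e)f(e\mid A)\ge1-\frac{f(A)}K.\tag{7}$$
In these units, the target value is $\Gamma=K(1-q^L)\in[L/2,L]$. Define
$$a=\lceil\epsilon s\rceil,\qquad b=\lceil\epsilon L\rceil,\qquad M=L-2b,\qquad W=\frac{20r\ln n}{\epsilon^2},\qquad\eta=\frac\epsilon{12W}.$$
Then $a\le b$, $2(a-1)<s$, and $M\ge(1-4\epsilon)L$.

*States.* A state consists of a distribution $\pi$ on $\Omega$ and a list of further distributions, called *slots*. Form a random set by drawing one element independently from each slot. Let $A_i$ be this set together with the first $i$ of $M$ independent draws from $\pi$.

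Fix an order on $\Omega$. Let $A^{+j}$ be $A$ together with the first $j$ elements outside $A$, or $\Omega$ if fewer than $j$ remain. Take $j$ uniform on $\{0,\dots,a-1\}$, independently of the other draws. With $w_i=q^{M-1-i}$, define
$$\Phi=\frac1L\sum_{i=0}^{M-1}w_i\,\mathbb Ef(A_i),\qquad\mathrm{val}=\mathbb Ef(A_M^{+j}),$$
$$G(e)=\frac1L\sum_{i=0}^{M-1}w_i\,\mathbb Ef(e\mid A_i),\qquad\tilde G(e)=\frac1L\sum_{i=0}^{M-1}w_i\,\mathbb Ef(e\mid A_i^{+j}).$$
We need three facts about these quantities.

**(a)** We have $0\le\Phi\le\mathrm{val}$, and appending a slot $\nu$ raises $\Phi$ by $\langle G,\nu\rangle$. Both statements follow from the definitions.

**(b)** Replacing $\pi$ by a distribution $\pi'\ge(1-\beta)\pi$, where $\beta\in[0,1]$, lowers $\Phi$ by at most $\beta\cdot\mathrm{val}$.

To prove this, regard each draw from $\pi'$ as a draw from $\pi$ with probability $1-\beta$. Let $N$ count the other draws among the $M$. Write $F_i=\mathbb Ef(A_i)$ for the old state. Given the positions of the other draws, the new mean of $f(A_i)$ is at least $F_{(i-N)_+}$. Now
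$$\sum_{i<M}w_i\big(F_i-F_{(i-N)_+}\big)\le NF_M\le N\cdot\mathrm{val},$$
and $\mathbb EN\le\beta L$.

**(c)** We have $\langle\tilde G,\pi\rangle\le\mathrm{val}/L$ and $\langle\tilde G,\pi^*-\pi\rangle\ge\big((1-4\epsilon)\Gamma-\mathrm{val}\big)/L$.

To prove this, put $\tilde F_i=\mathbb Ef(A_i^{+j})$. Because $A^{+j}\cup\{e\}\subseteq(A\cup\{e\})^{+j}$,
$$0\le\sum_e\pi(e)\,\mathbb Ef(e\mid A_i^{+j})\le\tilde F_{i+1}-\tilde F_i.$$
Summing gives the first inequality. Using (7) as well, we get
$$L\langle\tilde G,\pi^*-\pi\rangle\ge\sum_{i<M}w_i\big(1+q\tilde F_i-\tilde F_{i+1}\big)\ge K(1-q^M)-\mathrm{val}.$$
By concavity, $K(1-q^M)\ge(M/L)\Gamma\ge(1-4\epsilon)\Gamma$.

*The algorithm.* To *evaluate* a state is to estimate $\mathrm{val}$ and all $G(e)$ and $\tilde G(e)$ by empirical means. Denote the latter estimates by $G'(e)$ and $\tilde G'(e)$. Each quantity is the mean of a variable in $[0,K]$ determined by $O(L)$ queries, so polynomially many states can be evaluated in one round. By Hoeffding's inequality and a union bound, $\mathrm{poly}(n/\epsilon)$ samples make all errors in the run at most $\epsilon/8$, with probability at least $1-1/n$. Assume that this occurs.

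Start with uniform $\pi$ and no slots. Run $\lfloor r+24W\epsilon^{-2}\ln n\rfloor+1$ phases of the following form.

1. Evaluate the current state, and set $H=\{e:G'(e)\ge W\}$.
2. While $H\ne\emptyset$ and this phase has appended fewer than $a$ slots:
   - In one round, evaluate the states obtained by appending $1,\dots,a$ copies of the uniform distribution on $H$.
   - Append these copies one at a time. Stop when fewer than half of the elements of $H$ have $G'\ge W$ in the current state, or when the phase has appended $a$ slots.
   - Delete from $H$ the elements with $G'<W$ in the current state.
3. If the phase appended $a$ slots, call it *full*. Otherwise perform the *update*
$$\pi(e)\leftarrow\pi(e)\,\frac{1+\eta\tilde G'(e)}{1+\eta\langle\tilde G',\pi\rangle}.$$

Return the best queried set of size at most $L$.

Every pass through step 2, except possibly the last, at least halves $H$. A phase therefore takes $O(\log n)$ rounds, and the total is $O(\epsilon^{-4}r\log^3n)$. By (a), each appended slot raises $\Phi$ by at least $(W-1)/2\ge W/4$.

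*Marginal values are small at an update.* At an update, $H$ is empty. So for each $e$, some state of the same phase had $G(e)\le W+1$. That state had the same $\pi$ and at most $a-1$ fewer slots.

Couple its sets $A_i$ with the current sets $A_i'$ so that $A_i\subseteq A'_i$ and $k=|A'_i\setminus A_i|\le a-1$. Since $k+j\le2(a-1)<s$, averaging over $j$ gives
$$\mathbb E_jf\big(e\mid(A_i')^{+j}\big)\le f(e\mid A_i)+\frac1a\sum_{j=0}^{a-1}d(|A_i|,k+j)\le f(e\mid A_i)+\frac{\Delta_s}a.$$
This remains valid when the padding reaches $\Omega$, where the marginal value is zero. By (7), $\Delta_s/a\le3r/\epsilon\le W$. Hence $\tilde G'(e)\le3W$, so $\eta\tilde G'(e)\le\epsilon/4$ for all $e$.

*Progress.* Call a state *good* if $\mathrm{val}\ge(1-6\epsilon)\Gamma$. Consider any initial part of the run that contains no good state. By (c), each of its states has
$$x:=\langle\tilde G,\pi\rangle\le1,\qquad\langle\tilde G,\pi^*\rangle\ge x+\epsilon.$$
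The potential $\sum_e\pi^*(e)\ln\pi(e)$ starts at $-\ln n$ and is never positive. Since $z-z^2/2\le\ln(1+z)\le z$ for $z\ge0$, each update raises it by at least
$$\eta\left[\left(1-\frac\epsilon8\right)\left(x+\frac{7\epsilon}8\right)-x-\frac\epsilon8\right]\ge\frac{\eta\epsilon}2.$$
This part of the run therefore has at most $2\ln n/(\eta\epsilon)=24W\epsilon^{-2}\ln n$ updates.

Each update satisfies $\pi'\ge(1-2\eta)\pi$. By (b), the updates together lower $\Phi$ by at most $4L\ln n/\epsilon$. Since $\Phi<L$ at a state that is not good, the number of slots is less than
$$\frac4W\left(L+\frac{4L\ln n}\epsilon\right)\le\frac{20L\ln n}{\epsilon W}=\frac{\epsilon L}r.$$
The number of full phases is consequently less than $\epsilon L/(ra)\le L/(rs)\le r$.

Every phase is full or ends with an update, so the run must reach a good state. The slot count shows that the first good state has at most $b$ slots. Its sampled sets $A_M^{+j}$ thus have size at most $b+M+a-1\le L$.

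The best of these samples is at least their mean, which is at least $(1-6\epsilon)\Gamma-\epsilon/8\ge(1-7\epsilon)\Gamma$. In the original units, this is at least $(1-8\epsilon)(1-q^L)V^*$. $\square$

**Proof of Theorem 3:** Put $t=cr$. Choose distinct elements $e_1,\dots,e_t$ and a set $O$ of $K$ further elements. Let $H_j=\{e_1,\dots,e_j\}$. For a set $S$, write
$$x=|S\cap O|,\qquad y=|S\cap H_t|,\qquad j(S)=\max\{j\le t:H_j\subseteq S\}.$$
Define
$$\beta(x)=\begin{cases}q^x,&0\le x\le c-1,\\ q^{c-1}\left(1-\frac{x-c+1}K\right),&c-1\le x\le K.\end{cases}$$
This sequence is nonnegative, nonincreasing and convex, with decrements at most $1/K$. Also $\beta(x)=q^x$ for $x\le c$, and $\beta(K)\le(c-1)/K$. Set
$$f_0(S)=\max\left\{1-q^{\min\{|S|,t\}},\ 1-\beta(x)q^y\right\},\qquad\chi(S)=j(S)+t\sum_{i=0}^{|S|-1}(n-i).$$
The second term of $f_0$ is modeled on the hidden-optimum examples of Nemhauser and Wolsey (1978). The first term masks it, and $\chi$ leaves a trail for the greedy algorithm.

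The function $\chi$ is increasing and at most $tn^2$. It is submodular, because $\chi(e\mid S)$ lies between $t(n-|S|)$ and $t(n-|S|+1)$ for $e\notin S$. Define $f=\min\{1,f_1\}$, where
$$f_1(S)=(1-\lambda)f_0(S)+\lambda\frac{(x-c)_+}{K-1}+\frac{\eta\,\chi(S)}{2tn^2}+\frac{\eta|S|}{2L}.$$
This function is nonnegative and increasing. Evaluating it at $O$ gives claim 1.

*The localized metrics.* For $j<t$ and $e\notin H_j$, we have $f_0(H_j\cup\{e\})=1-q^{j+1}$. Because of $\chi$, the element $e_{j+1}$ uniquely maximizes $f_1(H_j\cup\{e\})$. The greedy algorithm can choose another element only if doing so reaches value one. Every greedy set $A$ is therefore of one of three types.

- $A=H_j$ with $j<t$. Then $f_0(e\mid A)=q^j/K$ for every $e\notin A$. On supersets of $A$, both terms in the maximum defining $f_0$ have marginal values at most $q^j/K$, and hence so does $f_0$.
- $A\supseteq H_t$. On supersets of $A$, we have $f_0=1-\beta(x)q^t$, which is submodular.
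- $f(A)=1$. All marginal values of $f$ on supersets of $A$ vanish.

The term $\lambda(x-c)_+/(K-1)$ has marginal values in $[0,\lambda/(K-1)]$, and the last two terms of $f_1$ are submodular. With Lemma 2, all three cases give
$$f(e\mid A\cup B)-f(e\mid A)\le\frac\lambda{K-1}\quad\text{for all }B\text{ and }e.$$
Since $\hat d(A,0)=0$, we obtain $\hat\Delta\le\lambda$. Adding the elements of $B$ one at a time gives $\phi_f(A,B)\le\lambda$ for $|B|\le K$. This proves claim 2.

*Hiding the trail.* Fix the algorithm's random bits, and choose $e_1,\dots,e_t$ and $O$ uniformly at random. Queries with $|S|\ge2L/\eta$ have value one. Call a smaller query in round $i$ *lucky* if it contains at least $c+1$ elements of $(O\cup H_t)\setminus H_{(i-1)c}$.

A smaller query that is not lucky satisfies
$$x\le c,\qquad x+y\le\min\{|S|,t\},\qquad j(S)\le ic.$$
Its value is therefore unchanged if we replace $f_0(S)$ by $1-q^{\min\{|S|,t\}}$, drop the term containing $(x-c)_+$, and replace $j(S)$ by $\min\{j(S),ic\}$. The resulting oracle depends only on $e_1,\dots,e_{ic}$.

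Simulate the algorithm with this oracle in round $i$. The queries of round $i$ then depend only on $e_1,\dots,e_{(i-1)c}$. Each is lucky with probability at most
$$\binom{K+t}{c+1}\left(\frac{2L/\eta}{n-t}\right)^{c+1}\le\omega^{c+1}.$$
The simulated output depends only on $e_1,\dots,e_t$, so it meets $O$ with probability at most $LK/(n-t)\le\omega$.

Outside these events, the simulated run is the true run and its output misses $O$. Its value is then at most $(1-\lambda)(1-q^t)+\eta$. Since $f\le1$, claim 3 holds on average over the hidden elements and the random bits. It therefore holds for some fixed choice of the hidden elements. $\square$
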